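# Regularity Beyond Lipschitz Continuity for a Class of Polyhedral Variational Inequalities and Applications to Network Games with Shared Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequalities whose operator is $\alpha$-strongly monotone, $L$-Lipschitz, and smooth in the variables and in a scalar parameter. The feasible set is a product of blocks. Each block is given either by at most $\tau$ linear inequalities, or by any number of sign constraints and $m$ shared inequalities whose columns have $p$ directions, with $m+p\le\tau$. We bound the solution in the Sobolev seminorm of order $s=1+c_0\alpha/(L\tau^2)$, where $c_0>0$ is absolute. The bound does not depend on the dimension or on the coefficients of the constraints. For blocks of the first kind, $\tau^2$ can be replaced by $\tau$, and this order is optimal for fixed $\alpha<L$. The mean value of the solution can therefore be computed within $\varepsilon$ from $O(\varepsilon^{-1/s})$ samples. This covers one shared inequality with arbitrary coefficients. With two such inequalities, or with one and individual upper bounds, every method that only samples the solution needs order $1/\varepsilon$ samples in the worst case over all dimensions, if it is deterministic. We also give randomized bounds and apply the results to network games.

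**Keywords:** parametric variational inequality; fractional Sobolev regularity; shared constraints; worst case error; network games; generalized Nash equilibrium

## 1. Introduction

The dependence of the solution of a variational inequality (VI) on a parameter is a classical subject, for which we refer to [1]. Local Lipschitz continuity under parametric polyhedral constraints was proved in [2], and global Lipschitz constants were estimated in [3–5].

Passacantando and Raciti [6] sharpened these estimates in order to compute the mean value of the solution over a time interval. Building on methods for black-box Lipschitz functions [7,8], they certify an error $\varepsilon$ after solving $O(1/\varepsilon)$ VIs. The dimension does not enter this bound, which matters in games with many players.

A better Lipschitz constant only changes the factor in front of $1/\varepsilon$. We ask whether the exponent can be improved uniformly in the dimension. For affine data and polyhedral constraints the solution is piecewise affine. This does not settle the question, because the number of pieces can be exponential [9]. Moreover, computing the Lipschitz constant of a multi-parametric quadratic program is APX-hard [10].

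In this paper we show that the answer depends on the structure of the constraints. For smooth strongly monotone operators, we prove the following.

- On products of polyhedra with at most $\tau$ inequalities each, the solution has $1+c_0\alpha/(L\tau)$ derivatives in $L^2$, uniformly in the dimension. For fixed $\alpha<L$, the order $1/\tau$ is optimal.
- A gain persists when arbitrarily many nonnegative variables are coupled by shared inequalities, provided that the number of inequalities and of column directions is bounded. No constraint qualification, strict complementarity or Hoffman constant is involved.
- For arbitrary coefficients there is a dichotomy. With one shared inequality the exponent of [6] can be improved. With two it is optimal among deterministic sampling methods.

We know of no earlier dimension-free estimate beyond Lipschitz continuity under shared constraints. The closest results concern the scalar map $u\mapsto u^+$. Bourdaud and Meyer [11] and Oswald [12] proved that it is bounded on $H^s$ for $1<s<3/2$. Musina and Nazarov [13] expressed the $H^s$ scalar product of $u^+$ and $u^-$ as a double integral, and our identity (8) is an analogue of their formula. The idea of gaining regularity from an operator whose norm is close to one goes back to Meyers [14]. Our first counterexample uses the sawtooth expansion of the square [15], in the spirit of the lifted approximations of [16]. The sampling lower bounds follow the usual scheme of information-based complexity [17].

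The application concerns the linear-quadratic network games of [18], treated through VIs as in [6,19]. We cover both constraint sets of [6]. We also allow the adjacency matrix to vary with time, a case left for future work there.

Section 2 contains the regularity estimates. Section 3 gives the approximation algorithm and the lower bounds, and Section 4 treats network games. Section 5 lists what remains open. The estimate for shared constraints is completed in Appendix A.

## 2. Problem Formulation and Regularity Estimates

Let $F:[0,T]\times\mathbb R^n\to\mathbb R^n$ and let $K\subset\mathbb R^n$ be a nonempty polyhedron. For each $t\in[0,T]$ we seek $x(t)\in K$ such that

$$\langle F(t,x(t)),y-x(t)\rangle\ge0,\qquad\forall\,y\in K.\tag{1}$$

Norms are Euclidean or the induced operator norms. We write $P_K$ for the projection onto $K$, $N_K$ for the normal cone, and $v^\pm=\max\{\pm v,0\}$ componentwise. We make two assumptions.

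**(A1)** For every $t$, the map $F(t,\cdot)$ is $L$-Lipschitz on $\mathbb R^n$, and $\langle F(t,x)-F(t,y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y$, with $\alpha>0$. Thus (1) has a unique solution.

**(A2)** For some $R\in(0,\infty]$ we have $\|x(t)\|\le R$ for all $t$. On $[0,T]\times\{\|x\|\le3R\}$, the map $F$ is differentiable, $\|\partial_tF\|\le B$, and the Jacobian with respect to $(t,x)$ is $B$-Lipschitz.

If $F(t,x)=Mx-k(t)$, then (A2) holds with $R=\infty$ as soon as $\|k'\|,\|k''\|\le B$.

**Definition 1.** *A nonempty polyhedron is a* small block *of size $\tau$ if it is defined by at most $\tau$ linear inequalities. It is an* aggregate block *of size $\tau$ if it has the form*

$$\{x\in\mathbb R^d_+:Ax\le b\},$$

*where $A$ has $m$ rows, each column of $A$ is a positive multiple of one of $p$ vectors, called types, and $m+p\le\tau$.*

The dimension of a block is arbitrary. In an aggregate block, the $d$ sign constraints do not count towards the size.

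A *path* is a Lipschitz map from $\mathbb R$ to a Euclidean space or to $\ell_2$ that is constant near $-\infty$ and near $+\infty$. A Lipschitz function on a compact interval is extended to a path by its endpoint values. Put

$$\delta_hy(t)=y(t+h)-y(t),\qquad\Delta_hy(t)=y(t+h)-2y(t)+y(t-h).$$

For $1<s<3/2$ and a function $\Gamma(t,h)$, define

$$\|\Gamma\|_*^2=\int_0^\infty\!\!\int_{\mathbb R}\|\Gamma(t,h)\|^2\,\frac{dt\,dh}{h^{1+2s}},\qquad[y]_s=\|\Delta_hy(t)\|_*.$$

By Plancherel's theorem, $[y]_s$ is the usual $H^s$ seminorm: for some $c_s>0$,

$$[y]_s^2=c_s\iint_{\mathbb R^2}\frac{\|y'(t)-y'(r)\|^2}{|t-r|^{2s-1}}\,dt\,dr.\tag{2}$$

For two paths, the parallelogram identity gives

$$\int\langle\Delta_hy,\Delta_hz\rangle\,dt=4\int\langle\delta_hy,\delta_hz\rangle\,dt-\int\langle\delta_{2h}y,\delta_{2h}z\rangle\,dt.\tag{3}$$

**Theorem 1** (Dimension-free regularity)**.** *There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $K$ be a product of any number of small or aggregate blocks of size $\tau\geq1$. Put $\tau_*=\tau$ if all blocks are small, and $\tau_*=\tau^2$ otherwise. Under (A1) and (A2),*

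$$[x]_s\le C(\alpha,L,B,T)\qquad\text{for}\qquad1<s\le1+\frac{c_0\,\alpha}{L\,\tau_*}.$$

The proof shows that $P_K$ increases $[\cdot]_s$ by a factor that tends to one as $s\to1$, uniformly in the dimension. We need two lemmas and a proposition. The letter $C$ without arguments denotes an absolute constant.

**Lemma 1.** *Let $1<s\le5/4$. If $\Psi:\mathbb R^d\to\ell_2$ is $\Lambda$-Lipschitz and has convex components, then $[\Psi(y)]_s\le C\Lambda[y]_s$ for every path $y$.*

**Proof.** Let $d_h=\Delta_h\Psi(y)$. By convexity, $d_h\ge2\big(\Psi(y+\tfrac12\Delta_hy)-\Psi(y)\big)$ componentwise. Hence $\|d_h^-\|\le\Lambda\|\Delta_hy\|$.

Let $a(h)$ and $b(h)$ be the $L^2(dt)$ norms of $d_h^+$ and $d_h^-$. Since $d_{2h}(t)=d_h(t-h)+2d_h(t)+d_h(t+h)$, we have

$$d_h^+(t-h)+2d_h^+(t)+d_h^+(t+h)\le d_{2h}^+(t)+d_h^-(t-h)+2d_h^-(t)+d_h^-(t+h).$$

The terms on the left are nonnegative, so their sum has squared norm at least $6a(h)^2$. Therefore

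$$\sqrt6\,a(h)\le a(2h)+4b(h).$$

Take norms in $L^2((h_0,\infty),h^{-1-2s}dh)$, which are finite for $h_0>0$. The norm of $a(2\,\cdot)$ is at most $2^s$ times that of $a$. Since $2^{5/4}<\sqrt6$, this term can be absorbed on the left. Letting $h_0\to0$ proves the claim. □

We say that a real function $f$ *crosses* on $[t,t+h]$ if $f(t)f(t+h)\le0$. The next lemma shows that the crossings of a large family of hyperplanes cost only the logarithm of its size.

**Lemma 2.** *Let $\ell\ge4$ be an integer, $1<s\le1+1/\ell$, and $Y$ a path. Let $f_j=\langle n_j,Y\rangle+c_j$ be a countable family with $\|n_j\|\le1$ and $\sum_j\langle n_j,y\rangle^2\le2^\ell\|y\|^2$ for all $y$. Define*

$$\Gamma(t,h)=\sup\{|\delta_hf_j(t)|:f_j\text{ crosses on }[t,t+h]\},$$

*with $\sup\emptyset=0$. Then $\|\Gamma\|_*\le C\sqrt\ell\,[Y]_s$.*

**Proof.** Let $\Gamma_j$ be the same quantity for $f_j$ alone. If $f_j(t)\le0\le f_j(t+h)$, then

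$$\Gamma_j(t,h)\le\Delta_h(f_j^+)(t)+\Delta_h(f_j^-)(t+h).$$

The opposite case is symmetric. By Lemma 1,

$$\sum_j\|\Gamma_j\|_*^2\le C\sum_j[f_j]_s^2\le C2^\ell[Y]_s^2.\tag{4}$$

Put $Q=4^\ell$ and fix $t,h$. For $0\le i<Q$, let $y_i=\delta_hY(t+ih)$. Let $\bar y$ be the mean of these vectors, and put $e_i=\|y_i-\bar y\|$ and $a_j=\langle n_j,\bar y\rangle$. Let $e_i^*$ be the largest mean of $e$ over an interval of indices containing $i$. The Hardy–Littlewood inequality gives $\sum(e_i^*)^2\le C\sum e_i^2$.

Suppose that $f_j$ crosses at step $i$, that is, on $[t+ih,t+(i+1)h]$. If $|a_j|\le3e_i^*$, its increment there has modulus at most $4e_i^*$.

Otherwise the modulus is at most $\frac43|a_j|$. Assume, say, that $a_j>3e_i^*$, and write $\varphi_l=f_j(t+lh)$. For $l\le i<l'$,

$$\varphi_{l'}-\varphi_l\ge(l'-l)(a_j-e_i^*).$$

Thus $\varphi_i\le0\le\varphi_{i+1}$, and both have modulus at most $a_j+e_i^*$. It follows that $\varphi_{l'}>0$ for $l'\ge i+2$ and $\varphi_l<0$ for $l\le i-1$. So $f_j$ crosses at no more than three steps. It also crosses on $[t,t+Qh]$, whence $Q|a_j|=\Gamma_j(t,Qh)$.

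Combining the two cases, we obtain

$$\frac1Q\sum_i\Gamma(t+ih,h)^2\le\frac CQ\sum_ie_i^2+\frac6{Q^3}\sum_j\Gamma_j(t,Qh)^2.\tag{5}$$

We integrate (5) against $h^{-1-2s}dt\,dh$. The left side gives $\|\Gamma\|_*^2$. The last term gives at most $C[Y]_s^2$, by (4) and $Q^{2s-3}\le2^{-\ell}$. For the remaining term, let $\psi(h)=\int\|\delta_hY\|^2dt$. By (3),

$$\int\frac1Q\sum_ie_i^2\,dt=\psi(h)-Q^{-2}\psi(Qh)=\sum_{l=0}^{2\ell-1}4^{-l-1}\int\|\Delta_{2^lh}Y\|^2dt.$$

Its weighted integral in $h$ is $\frac14\sum_{l<2\ell}4^{l(s-1)}[Y]_s^2\le8\ell[Y]_s^2$. □

**Proposition 1.** *Let $K$ be as in Theorem 1 and $1<s\le1+1/(8\tau)$. Let $x,\nu$ be paths with finite seminorms such that $x(t)\in K$ and $\nu(t)\in N_K(x(t))$ for all $t$. Then*

$$0\le J:=\int_0^\infty\!\!\int_{\mathbb R}\langle\delta_hx,\delta_h\nu\rangle\,\frac{dt\,dh}{h^{1+2s}}\le C\tau_*[x]_s[\nu]_s.$$

**Proof.** The integrand is nonnegative because $N_K$ is monotone. The quantities $J$, $[x]_s^2$ and $[\nu]_s^2$ are sums over the blocks. By the Cauchy–Schwarz inequality, it suffices to treat one block.

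Fix $t$ and $r=t+h$, and put $d=x(r)-x(t)$ and $e=\nu(r)-\nu(t)$. Consider the mutually dual polyhedral cones

$$\mathcal N=N_K(x(r))-N_K(x(t)),\qquad\mathcal C=\{c:\langle c,z\rangle\ge0\ \ \forall z\in\mathcal N\}.$$

Thus $c\in\mathcal C$ means that $c$ is a feasible direction at $x(t)$ and $-c$ is a feasible direction at $x(r)$. In particular, $d\in\mathcal C$ and $e\in\mathcal N$.

By Moreau's decomposition, $P_{\mathcal N}d\in d+\mathcal C$ and $P_{\mathcal C}e\in e+\mathcal N$. Therefore

$$\langle d,e\rangle\le\langle P_{\mathcal N}d,P_{\mathcal C}e\rangle\le U(t,h)\,V(t,h),$$

where

$$U=\max_{z\in\mathcal N,\ \|z\|\le1}\langle z,d\rangle,\qquad V=\max_{c\in\mathcal C,\ \|c\|\le1}\langle c,e\rangle.$$

It is thus enough to prove

$$\|U\|_*\le C\sqrt{\tau_*}\,[x]_s,\qquad\|V\|_*\le C\sqrt{\tau_*}\,[\nu]_s.\tag{6}$$

Aggregate blocks are treated in Appendix A. Suppose here that $K$ is small. Both maxima may be restricted to the span of the constraint normals, which has dimension at most $\tau$. Each is then the maximum of a linear functional that is nonnegative on a compact convex set $\mathcal B\ni0$.

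Choose a $\frac12$-net of $\mathcal B$ for the norm with unit ball $\mathcal B-\mathcal B$. By comparison of volumes, $5^\tau$ points suffice. A linear functional with range $[0,v]$ on $\mathcal B$ has dual norm $v$, so it is at least $v/2$ at some point of the net. The cones depend only on the pair of active sets, and there are at most $4^\tau$ pairs. We therefore need at most $2^{5\tau}$ vectors $z$, and as many vectors $c$.

For each chosen $c\in\mathcal C$, we have $\langle c,\nu(t)\rangle\le0\le\langle c,\nu(r)\rangle$. For each chosen $z\in\mathcal N$, fix a decomposition $z=n_1-n_0$ with $n_1\in N_K(x(r))$ and $n_0\in N_K(x(t))$. The function

$$\langle z,x(\cdot)\rangle-\max_{y\in K}\langle n_1,y\rangle+\max_{y\in K}\langle n_0,y\rangle$$

is nonpositive at $t$ and nonnegative at $r$. All these functions therefore cross on $[t,r]$. Lemma 2 with $\ell=5\tau$ yields (6). □

**Proof of Theorem 1.** We first record a composition estimate. Let $\Omega$ be convex, and let $\Phi$ be defined on $[0,T]\times\Omega$, with $\|\partial_x\Phi\|\le q$, $\|\partial_t\Phi\|\le B'$ and a $B'$-Lipschitz Jacobian. If $y:[0,T]\to\Omega$ is $\Lambda$-Lipschitz and $1<s\le5/4$, then

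$$[\Phi(\cdot,y(\cdot))]_s\le q[y]_s+C(B',\Lambda,T).\tag{7}$$

Indeed, let $\theta(t)=P_{[0,T]}(t)$. Taylor's formula bounds the second difference of $\Phi(\theta,y)$ by

$$q\|\Delta_hy\|+B'|\Delta_h\theta|+B'(1+\Lambda)^2\min\{h,T\}^2\,\mathbf 1_{[-h,T+h]}(t).$$

The last two terms have bounded $\|\cdot\|_*$ norm for $1<s\le5/4$, which proves (7).

Next we estimate the projection. Let $u$ be a path with $[u]_s<\infty$, and put $z=P_Ku$ and $\nu=u-z\in N_K(z)$. The map $P_K$ is continuous and piecewise affine, so its components are differences of convex piecewise affine functions. By Lemma 1, $[z]_s$ and $[\nu]_s$ are finite.

Let $J$ be the integral of Proposition 1 for the pair $(z,\nu)$. It is finite, so (3) gives

$$[u]_s^2=[z]_s^2+[\nu]_s^2-2(4^s-4)J.\tag{8}$$

We have $4^s-4\le8(s-1)$. By Proposition 1, a small enough absolute $c_0$ ensures that $(4^s-4)J\le\frac\alpha{2L}[z]_s[\nu]_s$. Minimizing the resulting lower bound over $[\nu]_s$, we obtain

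$$[P_Ku]_s\le\Big(1-\frac{\alpha^2}{4L^2}\Big)^{-1/2}[u]_s.\tag{9}$$

Finally, let $\Phi(t,y)=y-(\alpha/L^2)F(t,y)$. This is a contraction in $y$ with factor $q=(1-\alpha^2/L^2)^{1/2}$. Define

$$y_0=0,\qquad y_{l+1}(t)=P_K\Phi(t,y_l(t)).$$

Then $\|y_l(t)-x(t)\|\le q^l\|x(t)\|$. Hence $y_l\to x$ pointwise and $\|y_l(t)\|\le2R$. By induction, each $y_l$ is Lipschitz with constant $\alpha B/(L^2(1-q))$. Estimates (7) and (9) give

$$[y_{l+1}]_s\le\Big(\frac{1-\alpha^2/L^2}{1-\alpha^2/(4L^2)}\Big)^{1/2}[y_l]_s+C(\alpha,L,B,T).$$

The factor is less than one, so these seminorms are bounded in terms of $\alpha,L,B,T$. Fatou's lemma completes the proof. □

**Corollary 1** (Moving feasible region)**.** *Let $K$ be as in Theorem 1, and replace it in (1) by $K(t)=D(t)K$. Assume that $D$ is a positive diagonal matrix of class $C^2$ with $\|D\|,\|D^{-1}\|,\|D'\|,\|D''\|\le B$. Assume (A1), (A2) with $R<\infty$, and $\|F\|\le B$ on the region in (A2). Then*

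$$[x]_s\le C(\alpha,L,B,R,T)\qquad\text{for}\qquad1<s\le1+\frac{c_0\,\alpha}{2L\tau_*}.$$

**Proof.** Split $[0,T]$ into $\lceil11B^2T\rceil$ equal intervals. On one of them, starting at $t_0$, put $E(t)=D(t)D(t_0)^{-1}$. Its diagonal entries lie in $[10/11,11/10]$.

The function $y=E^{-1}x$ solves the VI with operator $E(t)F(t,E(t)y)$ on the fixed set $D(t_0)K$. This set has blocks of the same kinds and size as $K$. The new operator satisfies (A1) with constants $(10/11)^2\alpha$ and $(11/10)^2L$, whose ratio exceeds $\alpha/(2L)$. It satisfies (A2) with radius $11R/10$ and a bound depending only on $B,L,R$.

Theorem 1 bounds $[y]_s$, and (7) then bounds $[Ey]_s$. Up to a constant, the path $x$ is the sum of the extensions of its restrictions to the intervals. The triangle inequality gives the claim. □

The same summation covers piecewise smooth continuous data, with a constant that also depends on the number of pieces.

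We now show that the gain cannot decay more slowly than $1/\tau$. The operators below satisfy (A1) with $\alpha=1-q$ and $L=1+q$, and (A2) with $B=1$ and $R=\infty$.

**Theorem 2** (Optimal order for small blocks)**.** *Let $0<q<1$, $\tau\ge5$, and*

$$1+\frac{4\log_2(18/q^2)}\tau<s<\frac32.$$

*Consider the problems on $[0,1]$ with $F(t,x)=x-Wx-k(t)$, where $\|W\|\le q$, $k$ is affine, $\|k'\|=1$, and $K$ is a product of small blocks of size $\tau$. Then $[x]_s$ is unbounded over this class.*

**Proof.** Let $p=\lfloor(\tau-2)/3\rfloor$ and $Q=2^p$. For $\eta>0$, let $K_\eta$ consist of the points $(g_0,\eta g_1,\dots,\eta g_p)$ such that

$$0\le g_0\le1,\qquad0\le g_j\le\min\{2g_{j-1},\,2-2g_{j-1}\}\quad(1\le j\le p).$$

This set is defined by $3p+2\le\tau$ inequalities. Let $V_p(y)$ be the maximum of $\sum_{j=1}^p4^{-j}g_j$ when $g_0=y$. Then $V_0=0$ and

$$V_p(y)=\tfrac14\max\{g+V_{p-1}(g):0\le g\le\min(2y,2-2y)\}.$$

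By induction, $V_p$ is the piecewise affine interpolant of $y-y^2$ at the multiples of $1/Q$. Indeed, $g+V_{p-1}(g)$ interpolates the increasing function $2g-g^2$, so the maximum is attained at the right endpoint.

Project the point $\big(u-\frac12,\ (4^{-j}/(2\eta))_{j=1}^p\big)$ onto $K_\eta$. By strong convexity, the first coordinate of the projection converges, uniformly in $u$ as $\eta\to0$, to

$$Y(u)=\operatorname*{argmin}_{0\le y\le1}\ \tfrac12(y-u)^2+\tfrac12\big(y-V_p(y)\big).$$

For $0\le i\le Q$ we have $Y(u)=i/Q$ when $|u-2i/Q|\le1/(2Q)$, and $Y'=1$ between these intervals. Hence, on $[0,2]$, the function

$$Z(u)=Y(u)-\frac u2+\frac1{4Q}$$

has slopes $\pm\frac12$ and values in $[0,1/(2Q)]$.

We connect copies of this block in series. Put

$$\epsilon=q/3,\qquad\gamma=\epsilon^2/2,\qquad r_l=\big(\gamma/(2Q)\big)^l,\qquad\sigma_l=\epsilon r_l/2.$$

Let $v_0=t^+$. Given $v_l$, let $y_l$ be the first coordinate of the projection of $\big(\epsilon v_l-\sigma_l/2,\ (\sigma_l4^{-j}/(2\eta))_j\big)$ onto $\sigma_lK_\eta$. Then set

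$$v_{l+1}=\Big(\epsilon y_l-\frac{\epsilon^2}2v_l+\frac{\epsilon\sigma_l}{4Q}\Big)^+.$$

Any finite number of stages forms an equation $x=P_K(Wx+k(t))$, where $K$ is a product of half-lines and sets $\sigma_lK_\eta$. The matrix $W$ is a sum of three weighted partial permutation matrices, each of norm at most $\epsilon$. So this is a problem of the stated class.

As $\eta\to0$, each $v_l$ converges uniformly on $[0,1]$. The limits satisfy $v_{l+1}=\epsilon\sigma_lZ(\epsilon v_l/\sigma_l)$. Thus $0\le v_l\le r_l$ and $|v_l'|=\gamma^l$ almost everywhere. The interpolation inequality $\|v\|_{H^1}^s\le C(s)\|v\|_{L^2}^{s-1}\|v\|_{H^s}$ on $(0,1)$ gives

$$C(s)\,\|v_l\|_{H^s}\ge\big(\gamma(2Q)^{s-1}\big)^l.$$

The right side tends to infinity, since $\gamma=q^2/18$ and $p+1\ge\tau/4$. The $H^1$ norms are bounded, so $[v_l]_s\to\infty$ by (2). Fatou's lemma transfers this to small positive values of $\eta$. □

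## 3. Approximation Algorithm

We wish to approximate the mean value $\bar x=\frac1T\int_0^Tx(t)\,dt$. As in [6], the cost is the number of parameter values at which the VI is solved, and these solutions are assumed exact.

**Step 1.** Solve the VI at the points $iT/N$, $i=0,\dots,N$, and let $\hat x$ be the piecewise affine interpolant.

**Step 2.** Compute $I_N=\frac1T\int_0^T\hat x(t)\,dt$.

**Step 3 (optional).** Draw $N$ independent uniform points $\xi_i\in[0,T]$ and compute $I_N'=I_N+\frac1N\sum_i\big(x(\xi_i)-\hat x(\xi_i)\big)$.

**Theorem 3.** *Under the assumptions of Theorem 1 or Corollary 1, and for $s$ as stated there,*

$$\|x-\hat x\|_{L^2(0,T)}+\|I_N-\bar x\|\le C_1N^{-s},\qquad\big(\mathbb E\|I_N'-\bar x\|^2\big)^{1/2}\le C_1N^{-s-1/2}.$$

*The constant $C_1$ depends only on $s$, $T$ and the bound for $[x]_s$.*

**Proof.** Let $e=x-\hat x$, and let $I$ be a cell of length $h=T/N$. The function $e$ vanishes at the ends of $I$, and $e'$ is $x'$ minus its mean on $I$. By Poincaré's inequality,

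$$\int_I\|e\|^2\le h^2\int_I\|e'\|^2=\frac h2\iint_{I^2}\|x'(t)-x'(r)\|^2\le\frac{h^{2s}}2\iint_{I^2}\frac{\|x'(t)-x'(r)\|^2}{|t-r|^{2s-1}}.$$

Summing over the cells and using (2) bounds $\|e\|_{L^2}$. The other two bounds follow from $\|I_N-\bar x\|^2\le\|e\|_{L^2}^2/T$ and $\mathbb E\|I_N'-\bar x\|^2\le\|e\|_{L^2}^2/(NT)$. □

One shared inequality on $\mathbb R^n_+$ always defines an aggregate block of size $4$, with types $1,0,-1$. Theorem 3 therefore applies to it, whatever its coefficients. The next result shows that a second inequality can remove the gain entirely.

A *sampling method* may know $K$, but it learns about $F$ only by observing the vector $x(t)$ at adaptively chosen values of $t$.

**Theorem 4** (Optimality of the Lipschitz rate)**.** *Let $T=1$ and $N\ge1$. There is a set $K\subset\mathbb R^n_+$, with $n\le2N+2$, of each of the following forms:*

*(a) sign constraints and two inequalities with nonnegative coefficients;*

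*(b) sign constraints, individual upper bounds, and one inequality $\sum_ix_i\le b$;*

*with the following property. Over the operators $F(t,x)=x-k(t)$, with $k$ affine and $\|k'\|=1$, every deterministic sampling method using at most $N$ points has worst case error at least $N^{-1}/128$ for the first component of $\bar x$. For randomized methods, the worst case root mean square error is at least $N^{-3/2}/128$.*

**Proof.** Divide $[0,1]$ into $Q=2N$ equal windows, and write $t'=t-(j-1)/Q$ on window $j$. We construct one problem for each $\sigma\in\{0,1\}^Q$.

(a) Let $h=1/(4Q)$. The variables are $y,z_0,\dots,z_Q\ge0$, and the constraints are

$$\sum_iz_i\le h,\qquad y+\sum_i(Q-i)z_i\le Qh.$$

Take $k(t)=(t,k_0,\dots,k_Q)$, with $k_0=2Q+1$ and $k_i=k_{i-1}-(3i-2+\sigma_i)h$. On window $j$, put $w=P_{[0,h]}((t'-\sigma_jh)/3)$. We claim that the solution is

$$y=(j-1)h+w,\qquad z_{j-1}=h-w,\qquad z_j=w,\qquad z_i=0\ \text{otherwise}.$$

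Both constraints are tight. Give the second one the multiplier $\lambda=t-y$, which lies in $[3h(j-1),3hj]$. Put $\psi_i=k_i-(Q-i)\lambda-z_i\ge0$. Then

$$\psi_i-\psi_{i-1}=\lambda-(3i-2+\sigma_i)h-z_i+z_{i-1}.$$

This is nonnegative for $i<j$ and nonpositive for $i>j$. For $i=j$ it equals $t'-\sigma_jh-3w$. So $\psi$ attains its maximum at every index in the support of $z$. Taking this maximum as the first multiplier verifies the Karush–Kuhn–Tucker conditions.

(b) Let $h=1/(3Q)$. The variables are $y,z_1,\dots,z_Q\ge0$, with $z_i\le h$ and $y+\sum_iz_i\le Qh$. Take $k(t)=(t,k_1,\dots,k_Q)$, with $k_i=(2i-1+\sigma_i)h$. On window $j$, put $w=P_{[0,h]}((t'-\sigma_jh)/2)$. The solution is

$$y=(j-1)h+w,\qquad z_i=0\ \ (i<j),\qquad z_j=h-w,\qquad z_i=h\ \ (i>j).$$

Indeed, the shared constraint is tight, and $z_i=P_{[0,h]}(k_i-\lambda)$ with $\lambda=t-y\ge0$.

In both cases, the solution on window $j$ depends on $\sigma$ only through $\sigma_j$. Moreover,

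$$\int_0^1y\,dt=\text{const}-h^2\sum_j\sigma_j,\qquad h\ge\frac1{8N}.$$

After $N$ observations, at least $N$ bits remain unseen. Setting them all to zero or all to one forces an error of at least $Nh^2/2$ in one of the two cases.

For a randomized method, choose $\sigma$ uniformly. Conditionally on the random choices of the method and on the bits of the visited windows, the integral has variance at least $Nh^4/4$. Both bounds follow. □

For Lipschitz functions, Steps 1–3 attain the orders $N^{-1}$ and $N^{-3/2}$, so Theorem 4 is sharp. In Theorems 2 and 4 the constant term $k(0)$ is unrestricted, as it is in Theorem 1. Table 1 summarizes the results.

**Table 1.** Deterministic error for the mean value, uniformly in the dimension, for a fixed feasible set under (A1) and (A2).

| Feasible set | Error |
|---|---|
| Product of polyhedra with at most $\tau$ inequalities each | $O(N^{-1-c_0\alpha/(L\tau)})$ |
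| Orthant with $m$ inequalities and $p$ types | $O(N^{-1-c_0\alpha/(L(m+p)^2)})$ |
| Orthant with one arbitrary inequality | $O(N^{-1-c_0\alpha/(16L)})$ |
| Orthant with two arbitrary inequalities | $\Theta(N^{-1})$ |
| Orthant with upper bounds and one budget | $\Theta(N^{-1})$ |

## 4. Application to Parametric Network Games

Let $G(t)=(g_{ij}(t))$ be a real matrix with zero diagonal. It describes a network on $n$ players, which may be weighted, signed and directed. The payoff of player $i$ is

$$u_i(t,x)=k_i(t)x_i-\tfrac12x_i^2+\phi\sum_{j=1}^ng_{ij}(t)x_ix_j.$$

The associated operator is $F(t,x)=(I-\phi G(t))x-k(t)$. On a box, the VI characterizes the Nash equilibrium. Under shared constraints, it characterizes the variational equilibrium of the generalized Nash game [6,20].

We consider three feasible regions. The first two are those of [6].

1. Individual bounds: $K(t)=\prod_i[0,U_i(t)]$, with $U_i>0$. Here $\tau=2$.
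2. A common budget: $K(t)=\{x\ge0:\sum_ix_i\le b(t)\}$, with $b>0$. Here $\tau=2$.
3. Overlapping budgets: $K=\{x\ge0:Ax\le b\}$, with $A\in\{0,\pm1\}^{m\times n}$ and constant $b\ge0$. Here $\tau=m+3^m$.

**Corollary 2.** *Let the data be of class $C^2$, with $\|\phi G(t)\|\le q<1$. Assume that the $k_i$, the matrix $\phi G$, and their first two derivatives are bounded by $B$. In cases 1 and 2, assume the same bound for the first two derivatives of $\log U_i$ and $\log b$, respectively. Put*

$$s=1+\frac{c_0(1-q)}{2\tau^2(1+q)}.$$

*Then, for every number of players,*

$$\Big(\frac1n\sum_{i=1}^n|(I_N)_i-\bar x_i|^2\Big)^{1/2}\le C(q,B,T,\tau)\,N^{-s}.$$

**Proof.** Divide $x$, $k$ and the feasible region by $\sqrt n$. Assumption (A1) holds with $\alpha=1-q$ and $L=1+q$. Since $0$ is feasible, testing the VI at $0$ bounds the rescaled solution by $R=B/(1-q)$. The remaining bounds on $F$ then depend only on $q$ and $B$.

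In the three cases, take $D(t)=\operatorname{diag}(U_i(t)/U_i(0))$, $D(t)=(b(t)/b(0))I$ and $D(t)=I$, respectively. Corollary 1 and Theorem 3 give the result. □

For an undirected network and $\phi>0$, the condition on $G$ is the spectral radius condition $\phi\rho(G(t))\le q$.

## 5. Conclusions

For smooth strongly monotone VIs on products of small or aggregate blocks of bounded size, the solution has more than one derivative in $L^2$, with bounds independent of the dimension. This lowers the exponent in the cost of computing its mean value. The gain disappears for two arbitrary shared inequalities, and also when individual bounds are combined with a common budget.

We have not optimized $c_0$, and the value given by the proof is small. For products of aggregate blocks, we prove a gain of order $\tau^{-2}$. The blocks in Theorem 2 are also aggregate blocks of size $\tau$, so the gain is at most of order $\tau^{-1}$. The exact order remains open. So does the case of several shared constraints whose right-hand sides move independently.

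## Appendix A

We prove Proposition 1 for an aggregate block. We may assume that $\tau=p+m$.

*Reduction to equal columns.* Let column $i$ be $\omega_i>0$ times its type. Replacing $(K,x,\nu)$ by $(DK,Dx,D^{-1}\nu)$, with $D$ diagonal and close to the identity, preserves $J$ and changes the seminorms arbitrarily little. We may thus assume that each $\omega_i^2$ is rational and, after rescaling the types, an integer.

Now replace coordinate $i$ by $\omega_i^2$ copies, with values $x_i/\omega_i$ and $\nu_i/\omega_i$ and with column equal to the type. This preserves feasibility, the normal cone relation, $J$ and the seminorms. It therefore suffices to prove (6) when all $\omega_i=1$.

*Totals and prices.* Let $G_1,\dots,G_p$ be the groups of indices of equal type, and let $\bar A$ be the matrix of types. Write $v_g$ for the restriction of $v\in\mathbb R^d$ to $G_g$. Put $X_g=\sum_{i\in G_g}x_i$ for $g\le p$, and let $X_{p+1},\dots,X_\tau$ be the slacks of the $m$ inequalities.

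Let $\mathcal L=\ker[\bar A\ \ I]\subset\mathbb R^\tau$. For $\eta\in\mathcal L^\perp$, the value $\langle\eta,X\rangle$ is constant on $K$. A vector $\nu$ belongs to $N_K(x)$ exactly when it has a price vector $\mu\in\mathcal L^\perp$ such that

$$\begin{aligned}&\nu_i\le\mu_g,\ \text{with equality if }x_i>0&&(i\in G_g,\ g\le p),\\&0\le\mu_g,\ \text{with equality if }X_g>0&&(g>p).\end{aligned}\tag{10}$$

*Elementary vectors.* A nonzero vector of a subspace of $\mathbb R^\tau$ is *elementary* if its support is minimal. Such vectors lie on at most $2^{\tau+1}$ rays. A vector $\zeta$ *conforms* to $\eta$ if $\zeta_g\ne0$ implies $\zeta_g\eta_g>0$. By [21], every vector of the subspace is a sum of at most $\tau$ elementary vectors conforming to it.

Fix one vector on each elementary ray of $\mathcal L$ and of $\mathcal L^\perp$. Call its multiples by the numbers in $2^{\mathbb Z}$ *standard*. We use the following consequence.

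**(E)** *Let $|\cdot|$ be a diagonally weighted Euclidean seminorm, and let $\eta$ belong to the subspace, with $|\eta|\le1$. Suppose that a linear functional is at most $H\ge0$ at every standard $\zeta$ of the subspace that conforms to $\eta$ and has $|\zeta|\le1$. Then it is at most $2\sqrt\tau H$ at $\eta$.*

Indeed, the conforming terms $\eta^j$ satisfy $\sum_j|\eta^j|^2\le1$, so $\sum_j|\eta^j|\le\sqrt\tau$. By rescaling, the functional is at most $2H|\eta^j|$ at $\eta^j$. This includes the case $|\eta^j|=0$.

*Sums of largest coordinates.* For $g\le p$ and a level $k\in2^{\mathbb Z}$, define

$$S_{g,k}(v)=\max\Big\{\langle\theta,v_g\rangle:0\le\theta_i\le1,\ \sum_i\theta_i=\min\{k,|G_g|\}\Big\},\qquad\Psi_{g,k}=k^{-1/2}S_{g,k}.$$

These functions are convex, and $|S_{g,k}(v)-S_{g,k}(v')|\le S_{g,k}(|v-v'|)$. Let $a_l$ be the mean of the $l$ largest entries of $|v_g|$, padded with zeros. By Hardy's inequality,

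$$\sum_{k\in2^{\mathbb Z}}k^{-1}S_{g,k}(|v|)^2\le a_1^2+2\sum_{l\ge1}a_l^2\le9\|v_g\|^2.$$

So $\Psi:\mathbb R^d\to\ell_2$ is $3$-Lipschitz, and Lemma 1 applies to it.

*Two families of functions.* For standard $\zeta\in\mathcal L^\perp$ and $\xi\in\mathcal L$, consider

$$\langle\zeta,X\rangle-\sum_g\zeta_gk_g^{1/2}\,\Psi_{g,k_g}(x),\qquad\sum_g\xi_gk_g^{-1/2}\,\Psi_{g,k_g}(\nu).\tag{11}$$

Each sum runs over a subset of $\{1,\dots,p\}$, with one level $k_g$ for each $g$. Since $\langle\zeta,X\rangle$ is constant, these are affine functions of $\Psi(x)$ and $\Psi(\nu)$. Call such a function *balanced* if the squares $\gamma_g$ of its coefficients satisfy

$$\gamma_g\ge1/\tau,\qquad\sum_g\gamma_g\le4.$$

We count the balanced functions of either family that involve a given coordinate $(g,k)$.

- There are at most $2^{\tau+1}$ elementary rays.
- On each ray, at most $2^\tau$ standard vectors give $1/\tau\le\gamma_g\le4$.
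- Once the standard vector is fixed, the integers $\lfloor\tau\gamma_{g'}\rfloor$, set to zero for omitted indices, determine all levels. Their sum is at most $4\tau$, which leaves at most $\binom{5\tau}\tau\le2^{5\tau}$ choices.

The total is at most $2^{8\tau}$. After division by $2$, each balanced family therefore satisfies the assumptions of Lemma 2 with $\ell=8\tau$. Let $\Gamma^x$ and $\Gamma^\nu$ be the corresponding suprema of crossing increments. By Lemmas 1 and 2,

$$\|\Gamma^x\|_*\le C\sqrt\tau\,[x]_s,\qquad\|\Gamma^\nu\|_*\le C\sqrt\tau\,[\nu]_s.\tag{12}$$

*Notation.* Fix $t$ and $r=t+h$. In each part below, a vector of $\mathbb R^\tau$ will be specified. Put $(t_g,t_g')=(r,t)$ where its $g$th entry is positive, and $(t_g,t_g')=(t,r)$ where it is negative. Indices with a zero entry are omitted from the sums involving this vector. For $g\le p$, let $\kappa_g$ be the number of $i\in G_g$ with $x_i(t_g)>0$.

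### Appendix A.1. The Estimate for $U$

Let $\Sigma$ be the set of indices $i$ for which exactly one of $x_i(t)$ and $x_i(r)$ is positive. Since $x\ge0$,

$$\|d_\Sigma\|\le\|\Delta_hx(t)\|+\|\Delta_hx(r)\|.\tag{13}$$

Take $z=n_1-n_0$ with $n_1\in N_K(x(r))$, $n_0\in N_K(x(t))$ and $\|z\|\le1$. Let $\eta\in\mathcal L^\perp$ be the corresponding difference of price vectors. We use the notation above for $\eta$.

By (10), for $i\in G_g$ we have $z_i\ge\eta_g$ if $x_i(r)>0$, and $z_i\le\eta_g$ if $x_i(t)>0$. Consequently,

$$|\eta|^2:=\sum_{g\le p}\kappa_g\eta_g^2\le1.$$

Also by (10), $X_g(t_g)=0$ for $g>p$. Define

$$M_g=\sum_{i\in\Sigma\cap G_g}x_i(t_g')\quad(g\le p),\qquad M_g=X_g(t_g')\quad(g>p).$$

For $i\in G_g\setminus\Sigma$, either $d_i=0$ or $z_i=\eta_g$. Subtracting $\langle\eta,X(r)-X(t)\rangle=0$ from $\langle z,d\rangle$ therefore gives

$$\langle z,d\rangle\le\|d_\Sigma\|+\sum_g|\eta_g|M_g.\tag{14}$$

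Let $\zeta$ be standard, conforming to $\eta$, with $|\zeta|\le1$. For $g\le p$ with $\zeta_g\ne0$ and $\kappa_g\ge1$, let $k_g$ be the least power of two not below $\max\{\kappa_g,1/(\tau\zeta_g^2)\}$. Put $\rho_g=X_g-S_{g,k_g}(x)$, which is the mass outside the $k_g$ largest coordinates of the group. For the other $g$ in the support of $\zeta$, put $\rho_g=X_g$.

In all cases, $\rho_g\ge0$ and $\rho_g(t_g)=0$. Moreover,

$$M_g\le\sqrt{k_g}\,\|d_{\Sigma\cap G_g}\|+\rho_g(t_g'),$$

where the first term is absent if no level was chosen.

The function $f=\sum_g\zeta_g\rho_g$ belongs to the first family in (11). It is balanced, since $1/\tau\le\zeta_g^2k_g\le2(\kappa_g\zeta_g^2+1/\tau)$. It also satisfies

$$f(t)\ge0\ge f(r),\qquad f(t)-f(r)=\sum_g|\zeta_g|\rho_g(t_g').$$

By the Cauchy–Schwarz inequality, $\sum_g|\zeta_g|M_g\le2\|d_\Sigma\|+\Gamma^x(t,h)$. The left side is linear on the vectors conforming to $\eta$. Property (E) and (14) yield

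$$U(t,h)\le C\sqrt\tau\,\big(\|d_\Sigma\|+\Gamma^x(t,h)\big).$$

By (12) and (13), $\|U\|_*\le C\tau[x]_s$.

### Appendix A.2. The Estimate for $V$

Let $Z=\Psi(\nu)$, and define

$$D_g^2=\sum_{t_0\in\{t,r\}}\Big(\|\Delta_h\nu_g(t_0)\|^2+\sum_k|\Delta_hZ_{g,k}(t_0)|^2\Big),\qquad D^2=\sum_{g\le p}D_g^2.$$

By Lemma 1, $\|D\|_*\le C[\nu]_s$.

For $k\le|G_g|$, put $\pi_{g,k}=k^{-1/2}Z_{g,k}$. This is the mean of the $k$ largest entries of $\nu_g$, or the largest entry if $k<1$. It is nonincreasing in $k$. If $\mu$ is a price vector of $\nu$, then $\pi_{g,k}\le\mu_g$, with equality when $x_g$ has at least $k$ positive entries.

*Comparison of levels.* Let $t_0\in\{t,r\}$, and suppose that $x_g(t_0)$ has at least $k'\ge1$ positive entries, where $k'$ is a level. For $k\le k'$, the function $\pi_{g,k}-\pi_{g,k'}$ is nonnegative and vanishes at $t_0$. Hence

$$0\le(\pi_{g,k}-\pi_{g,k'})(t_0\pm h)\le\frac{|\Delta_hZ_{g,k}(t_0)|}{\sqrt k}+\frac{|\Delta_hZ_{g,k'}(t_0)|}{\sqrt{k'}}\le\frac{2D_g}{\sqrt k}.\tag{15}$$

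The $j$th largest entry of $\nu_g$ is at most $\pi_{g,k}$ when $j\ge k$. We group the ranks $j$ dyadically and use the middle bound in (15). At $t_0\pm h$, this gives

$$\|(\nu_g-\pi_{g,k'}\mathbf 1)^+\|^2\le\sum_{k\in2^{\mathbb Z},\ 1\le k<k'}k(\pi_{g,k}-\pi_{g,k'})^2\le2D_g^2.$$

Let $v\ge0$ be supported where $x_g(t_0)$ is positive, with $\|v\|\le a$ and $\sum_iv_i\le\sqrt{2k'}\,a$. The function $\langle v,\nu_g-\pi_{g,k'}\mathbf 1\rangle$ vanishes at $t_0$ and is at most $\sqrt2\,aD_g$ at $t_0\pm h$. Its second difference at $t_0$ has modulus at most $2aD_g$. Both of its values at $t_0\pm h$ thus have modulus at most $4aD_g$. Therefore

$$\Big|\langle v,e_g\rangle-\Big(\sum_iv_i\Big)\delta_h\pi_{g,k'}(t)\Big|\le4aD_g.\tag{16}$$

*Reduction to group totals.* Take $c\in\mathcal C$ with $\|c\|\le1$. Then $c^+$ is supported where $x(r)>0$, and $c^-$ where $x(t)>0$. Let $\chi\in\mathcal L$ be the change of $X$ in the direction $c$. We use the notation above for $\chi$.

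For $g\le p$, we have $|\chi_g|\le\sqrt{\kappa_g}\,\|c_g\|$. For $g>p$, feasibility of the two directions gives $X_g(t_g)>0$. Thus

$$|\chi|^2:=\sum_{g\le p}\chi_g^2/\kappa_g\le1,\qquad\mu_g(t_g)=0\quad(g>p).$$

In each group, choose $0\le v'\le c_g^+$ and $0\le v''\le c_g^-$, both with total mass $\min\{\|c_g^+\|_1,\|c_g^-\|_1\}$. Then $c_g=v'-v''+\operatorname{sgn}(\chi_g)v$. Here $v\ge0$ has mass $|\chi_g|$ and is supported where $x_g(t_g)$ is positive.

We apply (16) with $a=\|c_g\|$ to those of $v',v'',v$ that are nonzero.

- For $v'$ and $v''$, use the largest power of two not exceeding either of the support sizes of $x_g(t)$ and $x_g(r)$. The two terms containing $\pi$ then cancel.
- For $v$, use the largest power of two $\bar k_g\le\kappa_g$.

Summing over the groups, we obtain

$$\langle c,e\rangle\le12D+\sum_{g\le p}\chi_g\,\delta_h\pi_{g,\bar k_g}(t).\tag{17}$$

*Conclusion.* Let $\xi\in\mathcal L$ be standard, conforming to $\chi$, with $|\xi|\le1$. For $g\le p$ in its support, let $k_g\le\bar k_g$ be the largest element of $2^{\mathbb Z}$ not above $\min\{\kappa_g,\tau\xi_g^2\}$. The function $f=\sum_{g\le p}\xi_g\pi_{g,k_g}$ belongs to the second family in (11). It is balanced, since $1/\tau\le\xi_g^2/k_g\le2(\xi_g^2/\kappa_g+1/\tau)$.

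As $\langle\xi,\mu\rangle=0$, we can write

$$f=\sum_{g\le p}\xi_g(\pi_{g,k_g}-\mu_g)+\sum_{g>p}\xi_g(-\mu_g).$$

Each factor in parentheses is nonpositive and vanishes at $t_g$. Hence $f(t)\le0\le f(r)$. By (15) and the Cauchy–Schwarz inequality,

$$\sum_{g\le p}\xi_g\,\delta_h\pi_{g,\bar k_g}(t)\le\delta_hf(t)+2\sum_{g\le p}|\xi_g|k_g^{-1/2}D_g\le\Gamma^\nu(t,h)+4D.$$

Property (E) and (17) give $V\le C\sqrt\tau\,(D+\Gamma^\nu)$. By (12), $\|V\|_*\le C\tau[\nu]_s$. This proves (6) with $\tau_*=\tau^2$ and completes the proof of Proposition 1. □

## References

1. Facchinei, F.; Pang, J.-S. *Finite-Dimensional Variational Inequalities and Complementarity Problems*; Springer: New York, NY, USA, 2003.
2. Yen, N.D. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Math. Oper. Res.* **1995**, *20*, 695–708.
3. Maugeri, A.; Scrimali, L. Global Lipschitz continuity of solutions to parameterized variational inequalities. *Boll. Unione Mat. Ital.* **2009**, *2*, 45–69.
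4. Causa, A.; Raciti, F. Lipschitz continuity results for a class of variational inequalities and applications: A geometric approach. *J. Optim. Theory Appl.* **2010**, *145*, 235–248.
5. Falsaperla, P.; Raciti, F. Global approximation of solutions of time-dependent variational inequalities. *Numer. Funct. Anal. Optim.* **2014**, *35*, 1018–1042.
6. Passacantando, M.; Raciti, F. Lipschitz continuity results for a class of parametric variational inequalities and applications to network games. *Algorithms* **2023**, *16*, 458.
7. Zabinsky, Z.B.; Smith, R.L.; Kristinsdottir, B.P. Optimal estimation of univariate black-box Lipschitz functions with upper and lower error bounds. *Comput. Oper. Res.* **2003**, *30*, 1539–1553.
8. Baran, I.; Demaine, E.D.; Katz, D.A. Optimally adaptive integration of univariate Lipschitz functions. *Algorithmica* **2008**, *50*, 255–278.
9. Gärtner, B.; Jaggi, M.; Maria, C. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* **2012**, *3*, 168–195.
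10. Li, X.; Liu, K.; You, K. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. *arXiv* **2026**, arXiv:2606.03862.
11. Bourdaud, G.; Meyer, Y. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* **1991**, *97*, 351–360.
12. Oswald, P. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.* **1992**, *33*, 57–66.
13. Musina, R.; Nazarov, A.I. A note on truncations in fractional Sobolev spaces. *arXiv* **2017**, arXiv:1701.04425.
14. Meyers, N.G. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* **1963**, *17*, 189–206.
15. Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Netw.* **2017**, *94*, 103–114.
16. Ben-Tal, A.; Nemirovski, A. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **2001**, *26*, 193–205.
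17. Novak, E. *Deterministic and Stochastic Error Bounds in Numerical Analysis*; Lecture Notes in Mathematics 1349; Springer: Berlin, Germany, 1988.
18. Ballester, C.; Calvó-Armengol, A.; Zenou, Y. Who's who in networks. Wanted: The key player. *Econometrica* **2006**, *74*, 1403–1417.
19. Parise, F.; Ozdaglar, A. A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. *Games Econ. Behav.* **2019**, *114*, 47–82.
20. Facchinei, F.; Fischer, A.; Piccialli, V. On generalized Nash games and variational inequalities. *Oper. Res. Lett.* **2007**, *35*, 159–164.
21. Rockafellar, R.T. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*; University of North Carolina Press: Chapel Hill, NC, USA, 1969; pp. 104–127.
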